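\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newcommand{\N}{\mathbb N}
\newcommand{\Sph}{\mathbb S}
\newcommand{\CAT}{\textup{CAT}}
\DeclareMathOperator*{\Argmin}{argmin}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title[Optimal rates for the proximal point algorithm]
{Optimal rates for the proximal point algorithm in geodesic spaces
with curvature bounded above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We find the best possible constant in the rate of convergence of the
proximal point algorithm of Kimura and Kohsaka in $\CAT(1)$ spaces,
for every initial distance $R<\pi/2$ to a minimizer. We also show that
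the worst-case error is given by an explicit one-dimensional formula for
all step sizes if and only if $R\leq 1.3929\ldots$, and that this formula
is exact for every $R<\pi/2$ when each step size is a sufficiently small
fraction of their sum. For bounded step sizes, we obtain a rate with no
restriction on the diameter of the space or on the initial distance;
its constant is sharp in the limit of small steps.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In this paper we prove three theorems on the speed of the iteration
\begin{equation}\label{eq:ppa}
 x_{n+1}\in\Argmin_{y\in X}
 \Bigl\{f(y)+\frac{1}{\lambda_n}\varphi\bigl(d(y,x_n)\bigr)\Bigr\}
\end{equation}
for a convex function $f$ on a $\CAT(1)$ space $X$. Here $\lambda_n>0$,
the minimum in \eqref{eq:ppa} is required to be finite, and we write
$\sigma_n=\lambda_1+\dots+\lambda_n$ and $\psi=\varphi'$. Our main concern
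is the penalty of Kimura and Kohsaka,
\begin{equation*}
 \varphi_0(t)=\tan t\sin t,\qquad
 \psi_0(t)=(1+\sec^2t)\sin t\qquad(0\leq t<\pi/2),
\end{equation*}
with $\varphi_0(t)=\infty$ for $t\geq\pi/2$. More generally, a
\emph{penalty} is a nondecreasing function
$\varphi\colon[0,\infty)\to[0,\infty]$ which has a continuous and strictly
increasing derivative $\psi$ on $[0,\pi/2)$ and satisfies
$\varphi(0)=\psi(0)=0$.

\begin{theorem}\label{thm:constant}
 Let $X$ be a $\CAT(1)$ space, $f\colon X\to(-\infty,\infty]$ a convex
 function, $\varphi$ a penalty such that $\psi(t)/t$ is nondecreasing
 (for instance, $\varphi_0$), and $\{x_n\}$ a sequence
 satisfying~\eqref{eq:ppa}. Let $0<R<\pi/2$ and let $u\in X$ satisfy
 $d(u,x_1)\leq R$. Then, for each $n\in\N$:
 \begin{enumerate}
  \item[(i)] we have
  \begin{equation*}
   f(x_{n+1})\leq f(u)+\frac{W(R)}{\sigma_n},\qquad\text{where}\quad
   W(R)=\max_{0\leq t\leq R}(R-t)\psi(t);
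  \end{equation*}
  \item[(ii)] if $f(u)\leq f(x_{n+1})$, then
  $\psi\bigl(d(x_n,x_{n+1})\bigr)/\lambda_n\leq\psi(R)/\sigma_n$;
  \item[(iii)] neither $W(R)$ nor $\psi(R)$ can be replaced by a smaller
  number depending only on $\varphi$, $R$, and $n$, even if $X=[0,R]$,
  $f$ is linear, and $u$ minimizes $f$.
 \end{enumerate}
\end{theorem}

The left hand side in (ii) is an upper bound for the descending slope of
$f$ at $x_{n+1}$; see Lemma~\ref{lem:step}(ii).

The second theorem concerns prescribed step sizes
$\Lambda=(\lambda_1,\dots,\lambda_n)$. Let $E(R,\Lambda)$ be the supremum
of $f(x_{n+1})-f(u)$ over all $\CAT(1)$ spaces $X$, all convex functions
$f$ on $X$, all minimizers $u$ of $f$, and all $x_1,\dots,x_{n+1}$
satisfying~\eqref{eq:ppa} and $d(u,x_1)\leq R$. The largest error produced
by a linear function on the interval $[0,R]$ is
\begin{equation*}
 L(R,\Lambda)=\max\Bigl\{g\Bigl(R-\sum_{k=1}^n\psi^{-1}(\lambda_kg)\Bigr):
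 0\leq g\leq\frac{\psi(R)}{\max_k\lambda_k}\Bigr\}.
\end{equation*}

\begin{theorem}\label{thm:exact}
 Let $\varphi=\varphi_0$, $0<R<\pi/2$, and
 \begin{equation*}
  R_*=\arctan\frac{4(25+3\sqrt{57})}{(3+\sqrt{57})^{3/2}}=1.3929\ldots.
 \end{equation*}
 \begin{enumerate}
  \item[(i)] The equality $E(R,\Lambda)=L(R,\Lambda)$ holds for all $n$
  and all $\Lambda$ if and only if $R\leq R_*$.
  \item[(ii)] For every $R$, there is $\eta(R)>0$ such that
  $E(R,\Lambda)=L(R,\Lambda)$ whenever
  $\max_k\lambda_k\leq\eta(R)\sigma_n$.
 \end{enumerate}
\end{theorem}

In the third theorem the initial distance is arbitrary.

\begin{theorem}\label{thm:global}
 Let $X$ be a geodesic $\CAT(1)$ space, $f\colon X\to(-\infty,\infty]$ a
 convex function, and $\{x_n\}$ a sequence satisfying~\eqref{eq:ppa} with
 $\varphi=\varphi_0$. Let $u\in X$ satisfy $f(u)\leq f(x_1)<\infty$, let
 $n\in\N$, and put $h=\bigl(f(x_1)-f(u)\bigr)\max_{k\leq n}\lambda_k$. Then
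 \begin{equation*}
  f(x_{n+1})-f(u)\leq\frac{2+h}{4\sigma_n}
  \Bigl(d(u,x_1)+\frac{h}{\pi}\Bigr)^2 .
 \end{equation*}
 For each positive value of $d(u,x_1)$, there are examples in which
 $h\to0$ and the ratio of the two sides tends to $1$.
\end{theorem}

Following~\cite{KK17}, we call a $\CAT(1)$ space \emph{admissible} if all
its distances are less than $\pi/2$, and we call a sequence $\{x_n\}$
\emph{spherically bounded} if $\limsup_nd(y,x_n)<\pi/2$ for some point $y$.
The examples used for Theorems~\ref{thm:constant} and~\ref{thm:exact} are
lower semicontinuous functions on compact admissible spaces, so these
theorems are also sharp within the setting of~\cite{KK17}.

The proximal point algorithm in Hilbert spaces, where $\varphi(t)=t^2/2$,
goes back to Martinet~\cite{Martinet} and Rockafellar~\cite{Rockafellar}.
G\"uler~\cite{Guler} proved the error bound $R^2/(2\sigma_n)$. In Euclidean
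spaces, Taylor, Hendrickx, and Glineur~\cite[Section~4.1]{THG} lowered it
to $R^2/(4\sigma_n)$ and showed by a one-dimensional example that this is
exact. The exact bound $R/\sigma_n$ for the last subgradient is proved by
Gu and Yang~\cite{GuYang}, and a short common proof of both bounds is given
in~\cite[Theorem~2]{BUGDT}. These results come from performance estimation,
which relies on the inner product.

Ba\v{c}\'ak~\cite{Bacak} obtained $\Delta$-convergence and the bound
$R^2/(2\sigma_n)$ in complete $\CAT(0)$ spaces. Under a positive upper
curvature bound, Ohta and P\'alfia~\cite{OP15} studied the squared distance
penalty on sets of small diameter. Kimura and Kohsaka introduced
$\varphi_0$ in~\cite{KK16} and then proved the following theorem, which is
our point of departure.

\begin{theorem}[{\cite[Theorems~1.1 and~1.2]{KK17}}]\label{thm:KK}
 Suppose that $X$ is an admissible complete $\CAT(1)$ space, that $f$ is
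 proper, lower semicontinuous, and convex, and that $\{x_n\}$
 satisfies~\eqref{eq:ppa} with $\varphi=\varphi_0$ and
 $\sigma_n\to\infty$. Put $l=\sup_nd(x_n,x_{n+1})$. Then $f$ has a
 minimizer exactly when $\{x_n\}$ is spherically bounded and $l<\pi/2$. In
 that case $\{x_n\}$ is $\Delta$-convergent to a minimizer, and every
 minimizer $u$ satisfies
 \begin{equation}\label{eq:KK}
  f(x_{n+1})-f(u)\leq
  \frac{\pi}{2}(1+\sec^2l)\,\frac{1-\cos d(u,x_1)}{\sigma_n}.
 \end{equation}
\end{theorem}

The constant in~\eqref{eq:KK} is the one supplied by the proof
in~\cite{KK17}. Esp\'inola and Nicolae~\cite{EN} independently proved the
$\Delta$-convergence and an eventual $O(1/\sigma_n)$ bound under the same
hypotheses. Later, Mart\'inez-Rubio, Roux, and Pokutta~\cite{MRP} obtained
a bound of order $R^2/(\lambda n)$ for an inexact method with the squared
distance on Riemannian manifolds with two-sided curvature bounds. We know
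of no earlier optimal constant or exact worst-case error for the algorithm
in positive curvature.

Since $l\leq R$, the estimate~\eqref{eq:KK} gives a constant which behaves
like $\pi R^2/2$ as $R\to0$ and like $\pi/(2\cos^2R)$ as $R\to\pi/2$. The
optimal constant $W(R)$ behaves like $R^2/2$ and $1/(4\cos R)$,
respectively. We also improve~\eqref{eq:KK} for each individual value of
$l$ (Remark~\ref{rem:l}). Theorem~\ref{thm:global} and
Corollary~\ref{cor:conv} dispense with admissibility, and the latter removes
the condition $l<\pi/2$ from Theorem~\ref{thm:KK}. We do not determine
$E(R,\Lambda)$ for every $\Lambda$ when $R>R_*$; in the remaining cases we
show that it lies between $L(R,\Lambda)$ and $W(R)/\sigma_n$.

Section~\ref{sec:pre} contains background material and a trigonometric
inequality on which our sharp estimates rest. Section~\ref{sec:fund} deals
with a single proximal step. In Section~\ref{sec:ppa} we prove a comparison
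theorem, Theorem~\ref{thm:comparison}, and then the three main theorems.
Section~\ref{sec:cor} contains three consequences.

\section{Preliminaries}\label{sec:pre}

A \emph{geodesic} in a metric space is an isometric embedding of a compact
interval. The space is \emph{geodesic} if any two of its points are joined
by a geodesic. It is a $\CAT(1)$ space if any two points $y,u$ at distance
less than $\pi$ are joined by a geodesic, and geodesic triangles of
perimeter less than $2\pi$ are no thicker than their comparison triangles
in the unit sphere $\Sph^2$. That geodesic is then unique, and $[y,u]$
denotes its image. For $\kappa>0$, the space $(X,d)$ is $\CAT(\kappa)$ if
$(X,\sqrt\kappa\,d)$ is $\CAT(1)$. We refer to~\cite{BH} for these notions.
A function $f\colon X\to(-\infty,\infty]$ is \emph{convex} if it is convex
along every geodesic.

\begin{lemma}[{\cite[Corollary~2.2]{KS}}]\label{lem:KS}
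 Let $x,y,u$ be the vertices of a triangle of perimeter less than $2\pi$ in
 a $\CAT(1)$ space, let $r=d(y,u)$, and let $z_t\in[y,u]$ be the point at
 distance $t$ from $y$. Then
 \begin{equation*}
  \cos d(z_t,x)\sin r\geq\cos d(y,x)\sin(r-t)+\cos d(u,x)\sin t .
 \end{equation*}
\end{lemma}

Equality holds here in $\Sph^2$.

An \emph{asymptotic center} of a sequence $\{x_n\}$ is a minimizer of
$y\mapsto\limsup_nd(y,x_n)$. The sequence is \emph{$\Delta$-convergent} to
$p$ if $p$ is the only asymptotic center of each of its subsequences.

\begin{lemma}[{\cite[Proposition~4.1]{EF}}]\label{lem:center}
 A spherically bounded sequence in a complete $\CAT(1)$ space has exactly
 one asymptotic center.
\end{lemma}

We shall use the functions
\begin{equation*}
 \gamma(s,r,b)=\frac{\cos s\cos r-\cos b}{\sin s\sin r}
 \qquad\text{and}\qquad
 w_b(t)=\frac{\sin(b-t)}{\sin t}\quad(0<t\leq b).
\end{equation*}
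In a spherical triangle with sides $s,r,b$, the number $\gamma(s,r,b)$ is
the cosine of the exterior angle between the first two sides. Part (i) of
the next lemma bounds it by a product in which $s$ and $r$ are separated.

\begin{lemma}\label{lem:trig}
 Let $0<b\leq R<\pi/2$. Then:
 \begin{enumerate}
  \item[(i)] $\gamma(s,r,b)\leq w_b(s)w_b(r)$ for all $s,r\in(0,b)$;
  \item[(ii)] $w_b$ is strictly decreasing and $w_b(t)w_b(b-t)=1$ on
  $(0,b)$;
  \item[(iii)] $w_b/w_R$ is nonincreasing on $(0,b)$;
  \item[(iv)] $tw_b(t)$ is nonincreasing on $(0,b]$, and $w_b(t)/(b-t)$ is
  nonincreasing on $(0,b)$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 The product formulas for sine and cosine give
 \begin{equation*}
  \sin(b-s)\sin(b-r)-(\cos s\cos r-\cos b)
  =\bigl(1-\cos(s+r-b)\bigr)\cos b\geq0,
 \end{equation*}
 which is (i). Parts (ii) and (iii) follow from the definition of $w_b$ and
 \begin{equation}\label{eq:logw}
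  (\log w_b)'(t)=-\cot t-\cot(b-t).
 \end{equation}
 Since $b<\pi/2$, we have
 \begin{equation}\label{eq:cot}
  \cot t+\cot(b-t)\geq\cot t+\tan t=\frac{2}{\sin2t}\geq\frac1t .
 \end{equation}
 By symmetry, the left hand side of~\eqref{eq:cot} is also at least
 $1/(b-t)$. This proves (iv).
\end{proof}

\section{Basic properties of proximal steps in $\CAT(1)$ spaces}
\label{sec:fund}

In this section $X$ is a $\CAT(1)$ space, $f\colon X\to(-\infty,\infty]$ is
convex, $\varphi$ is a penalty, and $\lambda>0$. We call $y$ a
\emph{proximal point} of $x$ if $\lambda f+\varphi(d(\cdot,x))$ attains a
finite minimum at $y$. In this case $f(y)<\infty$ and $f(y)\leq f(x)$.

The next lemma is proved by the usual first variation argument. For
$\varphi_0$ and admissible spaces, part (iii) is found in the proofs
of~\cite[Lemma~3.1]{KK17} and~\cite[Lemma~3.1]{EN}.

\begin{lemma}\label{lem:step}
 Let $y$ be a proximal point of $x$ with $s=d(x,y)<\pi/2$. Let $u\in X$,
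 $r=d(y,u)$, and $b=d(x,u)$. Then:
 \begin{enumerate}
  \item[(i)] $\lambda f(y)+s\psi(s)\leq\lambda f(x)$;
  \item[(ii)] $\lambda f(y)\leq\lambda f(u)+\psi(s)r$ if $y$ and $u$ are
  joined by a geodesic;
  \item[(iii)] $\lambda f(y)\leq\lambda f(u)+\psi(s)r\gamma(s,r,b)$ if
  $s,r>0$ and $s+r+b<2\pi$.
 \end{enumerate}
\end{lemma}

\begin{proof}
 Let $t\mapsto z_t$ be a geodesic from $y$ to a point $v\neq y$ with
 $f(v)<\infty$. Suppose that $d(z_t,x)\leq D(t)$ for small $t\geq0$, where
 $D(0)=s$ and $D$ has a right derivative at $0$. By the minimality of $y$,
 the convexity of $f$, and the monotonicity of $\varphi$,
 \begin{equation*}
  \frac{\lambda t}{d(y,v)}\bigl(f(y)-f(v)\bigr)
  \leq\lambda\bigl(f(y)-f(z_t)\bigr)\leq\varphi(D(t))-\varphi(s).
 \end{equation*}
 Dividing by $t$ and passing to the limit, we get
 \begin{equation*}
  \lambda\bigl(f(y)-f(v)\bigr)\leq\psi(s)\,d(y,v)\,D'(0).
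 \end{equation*}
 Apart from trivial cases, (i) follows with $v=x$ and $D(t)=s-t$, and (ii)
 follows with $v=u$ and $D(t)=s+t$. For (iii), Lemma~\ref{lem:KS} allows us
 to take $v=u$ and
 \begin{equation}\label{eq:D}
  D(t)=\arccos\frac{\cos s\sin(r-t)+\cos b\sin t}{\sin r},
 \end{equation}
 for which $D'(0)=\gamma(s,r,b)$.
\end{proof}

\begin{lemma}\label{lem:fejer}
 Let $y$ be a proximal point of $x$, and let $u$ satisfy $f(u)\leq f(y)$
 and $b=d(x,u)<\pi/2$. Put $s=d(x,y)$ and $r=d(y,u)$. Then $s\leq b$,
 $r\leq b$, and $\cos s\cos r\geq\cos b$. If $f(u)<f(y)$, then
 $s,r\in(0,b)$ and
 \begin{equation}\label{eq:descent}
  \lambda\bigl(f(y)-f(u)\bigr)\leq\frac{\psi(s)}{s}\,r(b-r).
 \end{equation}
\end{lemma}

\begin{proof}
 The minimality of $y$ gives $\varphi(s)\leq\varphi(b)$, and so $s\leq b$.
 Hence $r\leq s+b<\pi$ and $s+r+b<2\pi$. The inequality
 $\cos s\cos r\geq\cos b$ is an equality if $s=0$ or $r=0$, and otherwise
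 it follows from Lemma~\ref{lem:step}(iii). It implies $r\leq b$.

 Let $f(u)<f(y)$. Then $r>0$, and $s>0$ by Lemma~\ref{lem:step}(ii). Thus
 $\cos s\cos r\geq\cos b$ forces $s,r<b$. Since $0<b-r\leq s$,
 Lemma~\ref{lem:trig} gives
 \begin{equation*}
  s\gamma(s,r,b)\leq sw_b(s)w_b(r)\leq(b-r)w_b(b-r)w_b(r)=b-r .
 \end{equation*}
 Now \eqref{eq:descent} follows from Lemma~\ref{lem:step}(iii).
\end{proof}

For a sequence satisfying~\eqref{eq:ppa} and a point $u$ with
$f(u)<\infty$, we write from now on
\begin{equation*}
 s_k=d(x_k,x_{k+1}),\quad r_k=d(x_k,u),\quad e_k=f(x_k)-f(u),\quad
 g_k=\frac{\psi(s_k)}{\lambda_k},
\end{equation*}
the last of these being defined when $s_k<\pi/2$. The sequence $\{e_k\}$ is
nonincreasing. The monotonicity of $\{g_k\}$ below is familiar in Hilbert
spaces; see~\cite{Guler}.

\begin{corollary}\label{cor:mono}
 If $e_{n+1}\geq0$ and $r_1<\pi/2$, then for all $k\leq n$,
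 \begin{equation*}
  \max\{s_k,r_{k+1}\}\leq r_k,\quad \cos s_k\cos r_{k+1}\geq\cos r_k,\quad
  e_k\geq e_{k+1}+g_ks_k,\quad g_k\geq g_n .
 \end{equation*}
 If moreover $e_{n+1}>0$, then $0<s_k<r_1$ for all $k\leq n$, and so
 $g_n>0$.
\end{corollary}

\begin{proof}
 Everything except $g_k\geq g_n$ follows by induction on $k$ from
 Lemma~\ref{lem:fejer} and Lemma~\ref{lem:step}(i). For $k<n$, parts (i)
 and (ii) of Lemma~\ref{lem:step} give
 \begin{equation*}
  g_{k+1}s_{k+1}\leq f(x_{k+1})-f(x_{k+2})\leq g_ks_{k+1}.
 \end{equation*}
 Thus $g_{k+1}\leq g_k$ if $s_{k+1}>0$. If $s_{k+1}=0$, then $g_{k+1}=0$.
\end{proof}

We close this section by checking that the algorithm is well defined
without admissibility. The admissible case is~\cite[Theorem~4.2]{KK16}.

\begin{lemma}\label{lem:exist}
 Suppose that $X$ is complete, $f$ is lower semicontinuous, and
 $\varphi=\varphi_0$. If $d(x,y_0)<\pi/2$ for some $y_0$ with
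 $f(y_0)<\infty$, then $x$ has exactly one proximal point.
\end{lemma}

\begin{proof}
 Let $B=\{y:d(y,x)<\pi/2\}$. Choose $\varepsilon\in(0,1)$ such that
 $f(y)\geq f(y_0)-1$ whenever $d(y,y_0)\leq\varepsilon$. Every point of $B$
 is at distance less than $\pi$ from $y_0$, so convexity gives
 $f\geq f(y_0)-\pi/\varepsilon$ on $B$.

 We have to minimize $F=\lambda f+\Phi\circ c$ on $B$, where
 $c(y)=\cos d(y,x)$ and $\Phi(t)=1/t-t$. Let $m$ be the midpoint of
 $y,z\in B$ and put $\bar c=(c(y)+c(z))/2$. By Lemma~\ref{lem:KS},
 $c(m)\geq\bar c\sec(d(y,z)/2)$. As $\Phi$ is convex and $\Phi'\leq-1$,
 \begin{equation*}
  F(m)\leq\frac{F(y)+F(z)}{2}-\bar c\Bigl(\sec\frac{d(y,z)}{2}-1\Bigr).
 \end{equation*}
 This proves uniqueness. Along a minimizing sequence, $c$ is bounded away
 from $0$ because $f$ is bounded below on $B$. The last inequality then
 shows that the sequence is Cauchy. Its limit lies in $B$ and minimizes $F$
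 by lower semicontinuity.
\end{proof}

\section{Rates of the proximal point algorithm in $\CAT(1)$ spaces}
\label{sec:ppa}

Our model is the following version of the example
in~\cite[Section~4.1]{THG}.

\begin{example}\label{ex:line}
 Let $X=[0,R]$, $f(y)=gy$ with $g>0$, $u=0$, and $x_1=R$. Suppose that
 $t_1,\dots,t_n\in(0,\pi/2)$ satisfy $\psi(t_k)=\lambda_kg$ and
 $\sum_kt_k\leq R$. If $R<\pi/2$ or $\varphi=\varphi_0$, then the function
 $y\mapsto\lambda_kgy+\varphi(|y-x_k|)$ is convex on $X$, and its
 derivative vanishes at $x_k-t_k$. Hence $x_{k+1}=x_k-t_k$
 satisfies~\eqref{eq:ppa}, and
 \begin{equation*}
  g_n=g,\qquad \frac{e_{n+1}}{g}+\sum_{k=1}^nt_k=R .
 \end{equation*}
 In particular, $E(R,\Lambda)\geq L(R,\Lambda)$ for $0<R<\pi/2$.
\end{example}

The next theorem turns the identity in this example into an inequality
valid in every $\CAT(1)$ space.

\begin{theorem}\label{thm:comparison}
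 Let $X$ be a $\CAT(1)$ space, $f$ a convex function on $X$, $\varphi$ a
 penalty, and $x_1,\dots,x_{n+1}$ points satisfying~\eqref{eq:ppa}. Let
 $u\in X$ satisfy $f(u)\leq f(x_{n+1})$ and $r_1\leq R<\pi/2$, and suppose
 that $g=g_n$ is positive. For each $k\leq n$, let $\delta_k\in(0,s_k]$
 satisfy at least one of the conditions
 \begin{enumerate}
  \item[(A)] $\psi(s_k)w_R(s_k)\leq\lambda_kg\,w_R(\delta_k)$;
  \item[(B)] $\delta_k\leq r_k-r_{k+1}$.
 \end{enumerate}
 Then
 \begin{equation}\label{eq:comparison}
  \frac{e_{n+1}}{g}+\sum_{k=1}^n\delta_k\leq R .
 \end{equation}
\end{theorem}

\begin{proof}
 Put $\rho_k=e_{n+1}/g+\sum_{j=k}^n\delta_j$ for $1\leq k\leq n+1$. By
 Corollary~\ref{cor:mono},
 \begin{equation}\label{eq:erho}
  e_k\geq e_{n+1}+\sum_{j=k}^ng_js_j\geq g\rho_k .
 \end{equation}
 We prove $\rho_k\leq r_k$ by downward induction on $k$; the case $k=1$
 gives~\eqref{eq:comparison}. The case $k=n+1$ is
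 Lemma~\ref{lem:step}(ii).

 Let $k\leq n$ and abbreviate $\rho=\rho_{k+1}$, $r=r_{k+1}$, $b=r_k$,
 $s=s_k$, and $\delta=\delta_k$. Assuming $\rho\leq r$, we must show that
 $\rho+\delta\leq b$. This is clear under (B). It is also clear if
 $\rho=0$, since $\delta\leq s\leq b$. So suppose that (A) holds and
 $\rho>0$. Then $e_{k+1}>0$ by~\eqref{eq:erho}, and Lemma~\ref{lem:fejer}
 shows that
 \begin{equation*}
  0<\delta\leq s<b\leq R\qquad\text{and}\qquad 0<\rho\leq r<b .
 \end{equation*}
 By (A) and Lemma~\ref{lem:trig}(iii),
 \begin{equation}\label{eq:Ab}
  \psi(s)w_b(s)\leq\lambda_kg\,w_b(\delta).
 \end{equation}
 Moreover, the function
 \begin{equation*}
  t\mapsto t\gamma(s,t,b)
  =\frac{1}{\sin s}\Bigl(\cos s\cdot t\cot t-\cos b\cdot\frac{t}{\sin t}\Bigr)
 \end{equation*}
 is decreasing on $(0,\pi/2)$. Using in turn~\eqref{eq:erho},
 Lemma~\ref{lem:step}(iii), this monotonicity, Lemma~\ref{lem:trig}(i),
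 and~\eqref{eq:Ab}, we find that
 \begin{align*}
  \lambda_kg\rho\leq\lambda_ke_{k+1}
  &\leq\psi(s)\,r\gamma(s,r,b)\leq\psi(s)\,\rho\gamma(s,\rho,b)\\
  &\leq\rho\,\psi(s)w_b(s)w_b(\rho)
  \leq\lambda_kg\rho\,w_b(\delta)w_b(\rho).
 \end{align*}
 Therefore $w_b(\delta)\geq1/w_b(\rho)=w_b(b-\rho)$. Since $w_b$ is
 strictly decreasing, $\delta\leq b-\rho$.
\end{proof}

\begin{remark}\label{rem:chi}
 We shall verify (A) as follows. Suppose that $\chi$ is continuous and
 strictly increasing on $[0,s_k]$, that $\chi(0)=0$ and
 $\chi(s_k)\geq\psi(s_k)$, and that $\chi w_R$ is nonincreasing on
 $(0,s_k]$. Since $0<\lambda_kg\leq\lambda_kg_k=\psi(s_k)$, the number
 $\delta_k=\chi^{-1}(\lambda_kg)$ is defined and lies in $(0,s_k]$. It
 satisfies (A), because
 \begin{equation*}
  \psi(s_k)w_R(s_k)\leq\chi(s_k)w_R(s_k)\leq\chi(\delta_k)w_R(\delta_k)
  =\lambda_kg\,w_R(\delta_k).
 \end{equation*}
\end{remark}

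\begin{proof}[The proof of Theorem~\ref{thm:constant}]
 We begin with (ii), where we may assume that $g=g_n>0$. Put
 $l=\max_{k\leq n}s_k\in(0,R]$ and $K=\psi(l)/l$. By
 Lemma~\ref{lem:trig}(iv), Remark~\ref{rem:chi} applies to $\chi(t)=Kt$ for
 every $k\leq n$. Theorem~\ref{thm:comparison} gives
 \begin{equation}\label{eq:linear}
  \frac{e_{n+1}}{g}+\frac{\sigma_ng}{K}\leq R .
 \end{equation}
 Thus $\sigma_ng\leq KR\leq\psi(R)$.

 For (i), we may assume that $f(u)<f(x_{n+1})$. Then $g=g_n>0$ and $s_k<R$
 for all $k\leq n$. Write $W=W(R)$ and define
 \begin{equation*}
  \chi(t)=
  \begin{cases}
   4Wt/R^2&(0\leq t\leq R/2),\\
   W/(R-t)&(R/2\leq t<R).
  \end{cases}
 \end{equation*}
 This function is continuous and strictly increasing, $\chi(t)/t$ is
 nondecreasing, and $(R-t)\chi(t)\leq W$. The definition of $W$ gives
 $\psi\leq\chi$ on $[R/2,R)$. This inequality extends to $[0,R/2]$ because
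 $\psi(t)/t$ is nondecreasing. By Lemma~\ref{lem:trig}(iv), $\chi w_R$ is
 nonincreasing on $(0,R)$. Hence Theorem~\ref{thm:comparison} applies with
 $\delta_k=\chi^{-1}(\lambda_kg)$. Setting $T=\sum_k\delta_k$, we get
 $0<e_{n+1}\leq g(R-T)$. In particular $T<R$, and so
 \begin{equation*}
  \sigma_ng=\sum_{k=1}^n\chi(\delta_k)
  \leq\sum_{k=1}^n\delta_k\frac{\chi(T)}{T}=\chi(T).
 \end{equation*}
 It follows that $\sigma_ne_{n+1}\leq(R-T)\chi(T)\leq W$.

 For (iii), take positive numbers $t_k$ with $\sum_kt_k\leq R$, and use
 Example~\ref{ex:line} with $g=1$ and $\lambda_k=\psi(t_k)$. As
 $t_2,\dots,t_n\to0$, we have $\sigma_ne_{n+1}\to(R-t_1)\psi(t_1)$ and
 $\sigma_ng_n\to\psi(t_1)$. Since $t_1\in(0,R)$ is arbitrary, both
 constants are optimal.
\end{proof}

\begin{remark}\label{rem:l}
 Maximizing over $g$ in~\eqref{eq:linear} with $R=d(u,x_1)$, we also obtain
 \begin{equation*}
  f(x_{n+1})-f(u)\leq\frac{\psi(l)}{l}\cdot\frac{d(u,x_1)^2}{4\sigma_n}.
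 \end{equation*}
 We have $\psi_0(l)/l\leq1+\sec^2l$, and $1-\cos t\geq4t^2/\pi^2$ on
 $[0,\pi/2]$. So for $\varphi_0$ this bound is always at most $\pi/8$ times
 the bound~\eqref{eq:KK}.
\end{remark}

We derive Theorem~\ref{thm:exact} from a criterion for general penalties.

\begin{theorem}\label{thm:criterion}
 Let $\varphi$ be a penalty and $0<R<\pi/2$.
 \begin{enumerate}
  \item[(i)] If $\psi w_R$ is nonincreasing on $(0,R)$, then
  $E(R,\Lambda)=L(R,\Lambda)$ for all $n$ and all $\Lambda$.
  \item[(ii)] Suppose that, on $(0,\pi/2)$, the function $\psi$ has a
  positive continuous derivative and $1/\psi$ is convex. If $\psi w_R$ fails
  to be nonincreasing on $(0,R)$, then $E(R,\Lambda)>L(R,\Lambda)$ for some
  $\Lambda=(\lambda_1,\lambda_2)$.
 \end{enumerate}
\end{theorem}

\begin{proof}
 For (i), consider any instance with $e_{n+1}>0$. By Remark~\ref{rem:chi}
 with $\chi=\psi$ and Theorem~\ref{thm:comparison},
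 \begin{equation*}
  e_{n+1}\leq g_n\Bigl(R-\sum_{k=1}^n\psi^{-1}(\lambda_kg_n)\Bigr)
  \leq L(R,\Lambda).
 \end{equation*}
 Together with Example~\ref{ex:line}, this proves (i).

 To prove (ii), we first choose the step sizes. Put $a(t)=\psi(t)/\psi'(t)$
 and $N(t)=t+a(t)$. The graph of $1/\psi$ lies above its tangent at $t$,
 which means that
 \begin{equation}\label{eq:tangent}
  N(t)-s\leq a(t)\frac{\psi(t)}{\psi(s)}\qquad\text{for all }s,t\in(0,\pi/2).
 \end{equation}
 In particular, $N(t)\bigl(1-\psi(t)/\psi(s)\bigr)\leq s$. Letting first
 $t$ and then $s$ tend to $0$, we see that $N(t)\to0$ as $t\to0$. By the
 hypothesis and~\eqref{eq:logw}, there is $t_1\in(0,R)$ with
 \begin{equation}\label{eq:violation}
  \frac{\psi'(t_1)}{\psi(t_1)}>\cot t_1+\cot(R-t_1).
 \end{equation}
 By~\eqref{eq:cot}, the right hand side is at least $1/(R-t_1)$, and thus
 $N(t_1)<R$. Since $N$ is continuous and $N(R)>R$, there is $t_2\in(0,R)$
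 with $N(t_1)+N(t_2)=R$. Note that $t_1+t_2<R$. Let $\lambda_i=\psi(t_i)$
 for $i=1,2$.

 If $g>0$ is as in the definition of $L(R,\Lambda)$,
 then~\eqref{eq:tangent} gives $N(t_i)-\psi^{-1}(\lambda_ig)\leq a(t_i)/g$
 for $i=1,2$. Adding these inequalities and multiplying by $g$, we get
 \begin{equation}\label{eq:Lvalue}
  L(R,\Lambda)\leq a(t_1)+a(t_2)=R-t_1-t_2 .
 \end{equation}

 We now construct an instance with a larger error. The function
 $G(s,\rho)=\psi(s)\gamma(s,\rho,R)$ satisfies $G(t_1,R-t_1)=\lambda_1$ and
 \begin{equation*}
  \frac{\partial\log G}{\partial s}(t_1,R-t_1)
  =\frac{\psi'(t_1)}{\psi(t_1)}-\cot t_1-\cot(R-t_1)>0
 \end{equation*}
 by~\eqref{eq:violation}. Increasing first $s$ and then $\rho$ slightly, we
 find $s\in(t_1,R)$ and $\rho\in(R-t_1,R)$ with $G(s,\rho)>\lambda_1$. The
 numbers $s,\rho,R$ satisfy the strict triangle inequalities. Let
 $X\subset\Sph^2$ be the convex hull of points $x_1,p,u$ with
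 \begin{equation*}
  d(x_1,p)=s,\qquad d(p,u)=\rho,\qquad d(x_1,u)=R .
 \end{equation*}
 It is a compact $\CAT(1)$ space. It is admissible because the three
 vertices have positive inner products with one another. Define
 $f(y)=d(y,u)$ for $y\in[p,u]$ and $f(y)=\infty$ otherwise. This function
 is convex and lower semicontinuous, and $u$ is its minimizer.

 Let $z_t\in[p,u]$ be at distance $t$ from $p$, and put
 $D(t)=d(z_t,x_1)\in(0,\pi/2)$. Then $D$ is given by~\eqref{eq:D} with
 $r=\rho$ and $b=R$. From $(\cos D)''=-\cos D$ and $|D'|\leq1$ we get
 $D''=(1-(D')^2)\cot D\geq0$. Consequently
 \begin{equation*}
  t\mapsto\lambda_1(\rho-t)+\varphi(D(t))
 \end{equation*}
 is convex, and its derivative at $0$ is $G(s,\rho)-\lambda_1>0$. Thus
 $x_2=p$. The second step takes place in $[p,u]$, and $t_2<\rho$, so
 $x_3=z_{t_2}$ as in Example~\ref{ex:line}. By~\eqref{eq:Lvalue},
 \begin{equation*}
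  f(x_3)-f(u)=\rho-t_2>R-t_1-t_2\geq L(R,\Lambda).\qedhere
 \end{equation*}
\end{proof}

\begin{remark}
 For the penalties which equal $t^2/2$, $1-\cos t$, and $-\log\cos t$ on
 $[0,\pi/2)$, the function $\psi w_R$ is $tw_R(t)$, $\sin(R-t)$, and
 $\sin R-\cos R\tan t$, respectively. All three are nonincreasing. For
 these penalties, therefore, $E(R,\Lambda)=L(R,\Lambda)$ for all $\Lambda$
 and all $R<\pi/2$.
\end{remark}

\begin{proof}[The proof of Theorem~\ref{thm:exact}]
 With $\tau=\tan t$, we have
 \begin{equation*}
  \frac{\psi_0'(t)}{\psi_0(t)}=\cot t+M(t),\qquad\text{where}\quad
  M(t)=\frac{2\tau(1+\tau^2)}{2+\tau^2}.
 \end{equation*}
 Since $M'(t)=2(1+\tau^2)(2+5\tau^2+\tau^4)/(2+\tau^2)^2$, it follows that
 \begin{align*}
  \psi_0\Bigl(\frac{1}{\psi_0}\Bigr)''
  &=(\cot t+M)^2-(\cot t+M)'\\
  &\geq\frac{2M}{\tau}+M^2-M'
  =\frac{2(1+\tau^2)(2-\tau^2+\tau^4)}{(2+\tau^2)^2}>0 .
 \end{align*}
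 Thus both parts of Theorem~\ref{thm:criterion} apply to $\varphi_0$.

 Let $t\in(0,R)$. By~\eqref{eq:logw}, the inequality $(\psi_0w_R)'(t)\leq0$
 is equivalent to $M(t)\leq\cot(R-t)$, that is, to
 $\arctan M(t)-t\leq\pi/2-R$. Taking tangents, we can rewrite it as
 \begin{equation}\label{eq:q}
  q(\tau):=\frac{\tau^3}{2+3\tau^2+2\tau^4}\leq\cot R .
 \end{equation}
 As $q(\tau)<1/\tau$, the inequality~\eqref{eq:q} is automatic for
 $\tau\geq\tan R$. Hence $\psi_0w_R$ is nonincreasing on $(0,R)$ if and
 only if $\max_{\tau>0}q(\tau)\leq\cot R$. The derivative of $q$ has the
 sign of $6+3\tau^2-2\tau^4$. So the maximum is attained where
 $\tau^2=(3+\sqrt{57})/4$, and its value is
 $\tau^3/(8+6\tau^2)=\cot R_*$. This proves (i).

 For (ii), choose $t_0\in(0,R)$ with $\tan^3t_0\leq2\cot R$.
 By~\eqref{eq:q}, $\psi_0w_R$ is nonincreasing on $(0,t_0]$. Put
 \begin{equation*}
  \varepsilon=(\sec t_0-1)\cos R\in(0,1)\qquad\text{and}\qquad
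  \eta(R)=\frac{\psi_0(\varepsilon)}{\psi_0(R)}.
 \end{equation*}
 Suppose that $\max_k\lambda_k\leq\eta(R)\sigma_n$, and consider an
 instance with $e_{n+1}>0$. Let
 $\delta_k=\psi_0^{-1}(\lambda_kg_n)\in(0,s_k]$. By
 Theorem~\ref{thm:constant}(ii), $\lambda_kg_n\leq\psi_0(\varepsilon)$, and
 so $\delta_k\leq\varepsilon$. If $s_k\leq t_0$, then (A) holds by
 Remark~\ref{rem:chi}. If $s_k>t_0$, then Corollary~\ref{cor:mono} gives
 \begin{equation*}
  r_k-r_{k+1}\geq\cos r_{k+1}-\cos r_k\geq(\sec s_k-1)\cos r_k
  \geq\varepsilon\geq\delta_k,
 \end{equation*}
 which is (B). Theorem~\ref{thm:comparison} now yields
 $e_{n+1}\leq L(R,\Lambda)$, and Example~\ref{ex:line} completes the proof.
\end{proof}

In the next proof, a distant point $u$ is replaced by a nearer point on a
geodesic leading to it. Ohta and P\'alfia~\cite[Section~4.6]{OP17} use this
device for gradient flows in continuous time. For discrete steps it creates
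an error term, which we show to be summable.

\begin{proof}[The proof of Theorem~\ref{thm:global}]
 We may assume that $e_{n+1}>0$. Then $m_k=e_k/r_k$ is a positive real
 number for each $k\leq n+1$. Fix $k\leq n$. The minimum in~\eqref{eq:ppa}
 is finite, so $s_k<\pi/2$. Lemma~\ref{lem:step}(ii) gives
 $g_k\geq m_{k+1}$, and in particular $s_k>0$. By Lemma~\ref{lem:step}(i),
 \begin{equation*}
  e_k\geq e_{k+1}+g_ks_k\geq m_{k+1}(r_{k+1}+s_k)\geq m_{k+1}r_k ,
 \end{equation*}
 so that $m_{k+1}\leq m_k$. The same lemma gives
 $s_k\psi_0(s_k)\leq\lambda_k(e_k-e_{k+1})\leq h$. Since
 $(1-t^2)\psi_0(t)\leq\psi_0(t)\cos^2t\leq2t$, we have
 $\psi_0(t)/t\leq2+t\psi_0(t)$. Hence the number
 $c_k=\psi_0(s_k)\cot s_k=\cos s_k+\sec s_k$ satisfies
 \begin{equation}\label{eq:ck}
  2\leq c_k\leq\frac{\psi_0(s_k)}{s_k}\leq2+h .
 \end{equation}

 We claim that
 \begin{equation}\label{eq:claim}
  r_k-r_{k+1}\geq\frac{\lambda_km_{k+1}}{2+h}
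  -\frac{\lambda_k(e_k-e_{k+1})}{\pi}.
 \end{equation}
 If $r_k<\pi/2$, this follows from~\eqref{eq:descent} and~\eqref{eq:ck}.
 Suppose that $r_k\geq\pi/2$. Let $v$ be the point at distance $\pi/2$ from
 $x_k$ on a geodesic from $x_k$ to $u$, and put $r=d(x_{k+1},v)$. Then
 $|r-\pi/2|\leq s_k$, so $0<r<\pi$ and $s_k+r+\pi/2<2\pi$. Convexity and
 the triangle inequality give
 \begin{equation*}
  f(v)\leq f(x_k)-\frac{\pi}{2}m_k\qquad\text{and}\qquad
  \frac{\pi}{2}-r\leq r_k-r_{k+1}.
 \end{equation*}
 The function $t\cot t$ is concave on $(0,\pi)$, since its second
 derivative is $2(t\cot t-1)/\sin^2t$. Comparing it with its tangent at
 $\pi/2$, we get $r\cot r\leq(\pi/2)(\pi/2-r)$. As
 $\gamma(s_k,r,\pi/2)=\cot s_k\cot r$, Lemma~\ref{lem:step}(iii) shows that
 \begin{align*}
  \lambda_k\Bigl(\frac{\pi}{2}m_k-(e_k-e_{k+1})\Bigr)
  &\leq\lambda_k\bigl(f(x_{k+1})-f(v)\bigr)\\
  &\leq c_k\,r\cot r\leq\frac{\pi}{2}c_k(r_k-r_{k+1}).
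 \end{align*}
 Dividing by $\pi c_k/2$ and using~\eqref{eq:ck} and $m_k\geq m_{k+1}$, we
 obtain~\eqref{eq:claim}.

 Since $\sum_{k=1}^n\lambda_k(e_k-e_{k+1})\leq h$, summation
 of~\eqref{eq:claim} gives
 \begin{equation}\label{eq:summed}
  r_{n+1}+\frac{1}{2+h}\sum_{k=1}^n\lambda_km_{k+1}\leq r_1+\frac{h}{\pi}.
 \end{equation}
 The sum is at least $\sigma_nm_{n+1}$, and therefore
 \begin{equation*}
  \sigma_ne_{n+1}=\sigma_nm_{n+1}r_{n+1}
  \leq(2+h)\,r_{n+1}\Bigl(r_1+\frac h\pi-r_{n+1}\Bigr)
  \leq\frac{2+h}{4}\Bigl(r_1+\frac h\pi\Bigr)^2 .
 \end{equation*}

 Finally, let $R>0$ be arbitrary. For large $n$, use Example~\ref{ex:line}
 with $g=1$, $t_k=R/(2n)$, and $\lambda_k=\psi_0(t_k)$. Then $e_{n+1}=R/2$,
 while $\sigma_n\to R$ and $h\to0$ as $n\to\infty$. So the upper bound
 tends to $R/2$ as well.
\end{proof}

\section{Three consequences of the main theorems}\label{sec:cor}

The first corollary extends the existence and convergence statements of
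Theorem~\ref{thm:KK}. By Lemma~\ref{lem:exist}, the sequence in it exists
and is unique whenever $x_1$ is at distance less than $\pi/2$ from a point
where $f$ is finite.

\begin{corollary}\label{cor:conv}
 Let $X$ be a complete geodesic $\CAT(1)$ space, $f$ a lower semicontinuous
 convex function on $X$, and $\{x_n\}$ a sequence satisfying~\eqref{eq:ppa}
 with $\varphi=\varphi_0$ and $\sigma_n\to\infty$. The following are
 equivalent:
 \begin{enumerate}
  \item[(a)] $\{x_n\}$ has a spherically bounded subsequence;
  \item[(b)] $d(u,x_m)<\pi/2$ for some minimizer $u$ of $f$ and some
  $m\in\N$;
  \item[(c)] $\{x_n\}$ is spherically bounded and $\Delta$-convergent to a
  minimizer of $f$.
 \end{enumerate}
\end{corollary}

\begin{proof}
 Let $\{y_i\}$ be any spherically bounded subsequence and $p$ its
 asymptotic center, so that $\limsup_id(p,y_i)<\pi/2$. We show that $p$
 minimizes $f$. Let $\ell=\lim_nf(x_n)\in[-\infty,\infty)$. For a real
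 number $\alpha>\ell$, the closed set $C=\{f\leq\alpha\}$ contains $y_i$
 for large $i$, and its indicator function is convex. Applying
 Lemmas~\ref{lem:exist} and~\ref{lem:fejer} to this indicator function, we
 find $p'\in C$ with $d(p',y_i)\leq d(p,y_i)$ for large $i$. By
 Lemma~\ref{lem:center}, $p'=p$. Hence $f(p)\leq\ell$. If $v$ is close
 enough to $p$, then $d(v,y_i)<\pi/2$ for some $i$, and
 Theorem~\ref{thm:constant}(i), applied to the iteration started at $y_i$,
 gives $\ell\leq f(v)$. So $p$ is a local minimizer with $f(p)<\infty$. It
 is a global one because $X$ is geodesic and $f$ is convex. In particular,
 (a) implies (b).

 Assume (b). By Lemma~\ref{lem:fejer}, $d(u,x_n)$ is nonincreasing for
 $n\geq m$, so $\{x_n\}$ is spherically bounded. Let $p_1$ and $p_2$ be the
 asymptotic centers of two subsequences. By the first paragraph, each $p_j$
 is a minimizer at distance less than $\pi/2$ from some $x_n$. Thus
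 $\lim_nd(p_j,x_n)$ exists, again by Lemma~\ref{lem:fejer}. By the
 definition of an asymptotic center, neither of these two limits exceeds
 the other. Hence $p_2$ is also an asymptotic center of the first
 subsequence, and $p_1=p_2$. This proves (c), which clearly implies (a).
\end{proof}

Although our uniform bounds are optimal, the error along a fixed sequence
is of smaller order.

\begin{corollary}\label{cor:little-o}
 Let $X$ be a geodesic $\CAT(1)$ space, $f$ a convex function on $X$ with a
 minimizer $u$, and $\{x_n\}$ a sequence satisfying~\eqref{eq:ppa} with
 $\varphi=\varphi_0$ and $\sigma_n\to\infty$. If $d(u,x_1)<\pi/2$ or
 $\sup_n\lambda_n<\infty$, then $f(x_{n+1})-f(u)=o(1/\sigma_n)$.
\end{corollary}

\begin{proof}
 We may assume that $e_k>0$ for all $k$. In the first case,
 \eqref{eq:descent} gives $\lambda_ke_{k+1}\leq\psi_0(r_1)(r_k-r_{k+1})$.
 In the second case, \eqref{eq:summed} for the iteration started at $x_2$
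 shows that $\{r_k\}$ is bounded and
 $\sum_k\lambda_ke_{k+1}/r_{k+1}<\infty$. So $\sum_k\lambda_ke_{k+1}<\infty$
 in both cases. Since $\{e_k\}$ is nonincreasing and $\sigma_n\to\infty$, we
 have $e_n\to0$ and
 \begin{equation*}
  \sigma_ne_{n+1}\leq\sigma_me_{n+1}+\sum_{k>m}\lambda_ke_{k+1}
  \qquad(n\geq m).
 \end{equation*}
 It remains to let $n\to\infty$ and then $m\to\infty$.
\end{proof}

The last corollary shows that the exact Euclidean bounds
of~\cite{THG,GuYang} hold unchanged in positive curvature up to a sharp
radius.

\begin{corollary}\label{cor:quadratic}
 Let $\kappa>0$, let $f$ be a proper convex function on a $\CAT(\kappa)$
 space $X$ with a minimizer $u$, and suppose that
 \begin{equation*}
  x_{n+1}\in\Argmin_{y\in X}\Bigl\{f(y)+\frac{1}{2\lambda_n}d(y,x_n)^2\Bigr\}
 \end{equation*}
 for all $n\in\N$. If $d(u,x_1)\leq R<\pi/(2\sqrt\kappa)$, then
 \begin{equation*}
  f(x_{n+1})-f(u)\leq\frac{R^2}{4\sigma_n}\qquad\text{and}\qquad
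  \frac{d(x_n,x_{n+1})}{\lambda_n}\leq\frac{R}{\sigma_n}.
 \end{equation*}
 Each bound is attained for every choice of $\lambda_1,\dots,\lambda_n$.
 The first one becomes false if $\pi/(2\sqrt\kappa)$ is replaced by any
 larger number.
\end{corollary}

\begin{proof}
 Replacing $d$ by $\sqrt\kappa\,d$ and $\lambda_k$ by $\kappa\lambda_k$, we
 may assume that $\kappa=1$. The bounds are then
 Theorem~\ref{thm:constant} for $\varphi(t)=t^2/2$. They are attained in
 Example~\ref{ex:line} with $g=R/(2\sigma_n)$ and $g=R/\sigma_n$,
 respectively.

 Now let $\pi/2<R<\pi$. Choose $s\in(0,\pi-R)$ and define $\rho\in(R,\pi)$
 by $\cos s\cos\rho=\cos R$. Take $x_1,p,u\in\Sph^2$ with $d(x_1,p)=s$,
 $d(p,u)=\rho$, and a right angle at $p$. Then $d(x_1,u)=R$, and $p$ is the
 unique nearest point of $[p,u]$ to $x_1$. Let $f=(\rho/2)\,d(\cdot,u)$ on
 $[p,u]$ and $f=\infty$ elsewhere, and let $\lambda_2=1$. As
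 $\lambda_1\to0$, compactness gives $x_2\to p$. For small $\lambda_1$, the
 second step moves the distance $\rho/2$ towards $u$. Hence
 $\sigma_2\bigl(f(x_3)-f(u)\bigr)\to\rho^2/4>R^2/4$.
\end{proof}

\end{document}
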